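# A short proof of almost complete convergence for relative error regression under geometric η-weak dependence and an exponential moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djeniba, Leulmi and Mezhoud gave pointwise and uniform rates of almost complete convergence for the kernel estimator of the relative error regression under geometric η-weak dependence. We prove these rates by a short, self-contained argument, assuming that $E\exp(Y^{-2})<\infty$ and that the limit of the denominator is positive. A capped product replaces the Bernstein inequality obtained from cumulants, and no covariance series has to be summed. For the nonnegative kernels of the original theorems, the hypotheses on joint densities and conditional fourth moments are not needed. The original statements also allow $EY^{-2}<\infty$ in place of the exponential moment. We show that they are false in that case, even for independent data.

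*2020 Mathematics Subject Classification.* Primary 62G08; Secondary 60E15, 62M10.

*Key words and phrases.* Almost complete convergence, η-dependence, exponential inequality, relative error regression, uniform convergence.

## 1. Introduction

When a positive response $Y$ is predicted from a covariate $X$, it is often natural to measure the error relative to the size of $Y$. Park and Stefanski [12] showed that the value $r(x)$ minimizing $E[((Y-r(x))/Y)^2\mid X=x]$ is

$$r(x)=\frac{E(Y^{-1}\mid X=x)}{E(Y^{-2}\mid X=x)}. \tag{1.1}$$

Jones et al. [8] studied a kernel estimator of $r$ for independent observations, and Mechab and Laksaci [11] treated associated ones. Doukhan and Louhichi [4] introduced a notion of weak dependence based on covariances of Lipschitz functions, under which Ango Nze, Bühlmann and Doukhan [1] studied classical kernel regression. Djeniba, Leulmi and Mezhoud [3, Theorems 3.1 and 3.5] then considered the relative error estimator under geometric η-weak dependence. They stated the almost complete rate $h_n^m+\sqrt{\ln n/(nh_n)}$, where $h_n$ is the bandwidth and $m$ the order of smoothness.

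Their proof is the only one we know. It rests on the Bernstein inequality of Doukhan and Neumann [5], which, like that of Kallabis and Neumann [9], is proved by estimating cumulants of all orders. It also needs a bound on covariances of products and a variance lemma that separates short and long lags.

Our proof uses none of these. The dependence condition is applied once, to the recursion

$$M_k=\min\{1,\;M_{k-1}e^{V_k}\}, \tag{1.2}$$

where the $V_k$ are compensated sums over separated blocks. Without the cap at $1$, the product may be exponentially large, and the covariance bound is useless. With the cap, $M_k$ is bounded and its Lipschitz constant does not grow with $k$, so each step has a negligible cost. The only other probabilistic estimate of substance is a second moment for one block.

Alternating blocks go back to Bernstein [2]. The closest argument we know is that of Wintenberger [13], who bounds the Laplace transform block by block under a stronger, conditional dependence assumption. In logarithmic form, (1.2) is Lindley's reflected random walk [10]. We have not seen it used for the present purpose. The truncation, bias and grid arguments are standard.

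We obtain the conclusions of both theorems of [3] under their hypotheses, with two qualifications, neither of which can simply be dropped.

- The limit of the denominator must be positive. This is used without being stated in [3, Lemma 3.4].
- Hypothesis $(H_6)$ of [3] offers two alternatives: $EY^{-l}<\infty$ or $E\exp(Y^{-l})<\infty$, for $l=1,2$. We assume the second, which is the one that justifies the logarithmic truncation finally chosen in [3]. Under the first, both theorems are false.

Section 2 fixes the notation, and Section 3 proves the pointwise and uniform theorems. Section 4 gives the counterexample. The Appendix proves the inequality based on (1.2).

## 2. Definition and estimation

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a stationary sequence in $\mathbb R\times(0,\infty)$. Write $(X,Y)$ for a generic term, and suppose that $X$ has a density $f$. Lipschitz constants refer to the $\ell^1$ norm.

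The sequence is *η-weakly dependent*, with coefficients $\eta_k\downarrow0$, if

$$\big|\operatorname{Cov}\big(\varphi(Z_{s_1},\dots,Z_{s_u}),\psi(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\big(u\|\psi\|_\infty\operatorname{Lip}\varphi+v\|\varphi\|_\infty\operatorname{Lip}\psi\big)\eta_k \tag{2.1}$$

for all bounded Lipschitz functions $\varphi,\psi$, all $k\geq 1$, and all $s_1\le\dots\le s_u<s_u+k\le t_1\le\dots\le t_v$.

Fix a kernel $K$ and a bandwidth $h=h_n>0$. For $l=1,2$, put

$$r_l(x)=E(Y^{-l}\mid X=x),\qquad g_l=r_lf,\qquad \widehat g_l(x)=\frac1{nh}\sum_{i=1}^nY_i^{-l}K\Big(\frac{x-X_i}{h}\Big).$$

Then $r=g_1/g_2$, and the estimator of [8] is $\widehat r=\widehat g_1/\widehat g_2$, set to $0$ where $\widehat g_2=0$.

We write $T_n=o_{a.co}(1)$ if $\sum_nP(|T_n|>\varepsilon)<\infty$ for every $\varepsilon>0$. We write $T_n=O_{a.co}(u_n)$ if $\sum_nP(|T_n|>Au_n)<\infty$ for some $A$. Thus $T_n=O(a_n)+O_{a.co}(u_n)$ is equivalent to $T_n=O_{a.co}(a_n+u_n)$.

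## 3. Main results

### 3.1. Pointwise almost complete convergence

We state the assumptions and the lemmas for a compact set $\mathcal S\subset\mathbb R$, so that they serve in both subsections. The pointwise case is $\mathcal S=\{x\}$.

- $(A_1)$ The sequence $(Z_i)$ is η-weakly dependent, with $\eta_k=O(e^{-ak})$ for some $a>0$.
- $(A_2)$ The functions $f,r_1,r_2$ are continuous at each point of $\mathcal S$, and $g_2>0$ on $\mathcal S$.
- $(A_2')$ For some $m\ge1$, the functions $f,r_1,r_2$ are $C^m$ near $\mathcal S$, and $\int z^jK(z)\,dz=0$ for $1\le j<m$.
- $(A_3)$ $h\to0$ and $nh^6\to\infty$.
- $(A_4)$ $K$ is Lipschitz, has compact support, and satisfies $\int K=1$.
- $(A_5)$ $E\exp(Y^{-2})<\infty$.

Apart from the two qualifications in the Introduction, these follow from the corresponding hypotheses of [3]. There $K$ is a probability density, so $\int z^2K>0$, and the vanishing moment condition $(H_5)$ forces $m\le2$. (It forces $m=1$ if the absolute values printed in $(H_5)$ are kept.) **The case $m\le2$ below therefore covers every kernel admitted in [3].** It needs none of the hypotheses $(H_7)$, $(H_8)$, $(H_{10})$, $(H_{11})$ of that paper.

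We also allow signed kernels, for which $m>2$ is possible. Only for $m>2$ do we need those hypotheses, in the form in which they are used in [3, Lemma 5.1].

- $(A_6)$ On some neighbourhood $\mathcal V$ of $\mathcal S$, the function $E(Y^{-4}\mid X=\cdot)$ is bounded. The pairs $(X_i,X_j)$, $i\ne j$, have densities bounded on $\mathcal V\times\mathcal V$ by a common constant.

Throughout, $C$ denotes constants independent of $n$ and of $x\in\mathcal S$. Inequalities hold for all large $n$, uniformly in $x\in\mathcal S$.

**Theorem 3.1.** *Assume $(A_1)$–$(A_5)$ with $\mathcal S=\{x\}$.*

*(i) We have $\widehat r(x)-r(x)=o_{a.co}(1)$.*

*(ii) If moreover $(A_2')$ holds, and either $m\le2$ or $(A_6)$ holds, then*

$$|\widehat r(x)-r(x)|=O(h^m)+O_{a.co}\Big(\sqrt{\frac{\ln n}{nh}}\Big).$$

*Proof.* The integer $p=\lceil\ln^2n\rceil$ will be both the truncation level and the block length. Put

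$$\kappa=\begin{cases}1+p^3h&\text{if $(A_6)$ holds},\\ p^3&\text{otherwise},\end{cases}\qquad\qquad\delta_n=\sqrt{\frac{\kappa\ln n}{nh}}.$$

We claim that $\delta_n\to0$ and that, in the setting of (ii),

$$\delta_n=O\Big(h^m+\sqrt{\frac{\ln n}{nh}}\Big). \tag{3.1}$$

By $(A_3)$ we have $nh^5\ge n^{1/6}$, so $\delta_n^2\le C\ln^7n/(nh)\le h^4$. This proves the claim when $m\le2$, and shows that $\delta_n\to0$ in every case. Now suppose $(A_6)$ holds. If $p^3h\le1$, then $\delta_n^2\le2\ln n/(nh)$. Otherwise $\delta_n^2\le2p^3\ln n/n\le p^{-6m}\le h^{2m}$. This proves (3.1).

Let $\Delta_n=\max_{l}\sup_{\mathcal S}|\widehat g_l-g_l|$. The identity

$$\widehat r-r=\frac{(\widehat g_1-g_1)-r\,(\widehat g_2-g_2)}{\widehat g_2}$$

and $(A_2)$ give

$$\sup_{\mathcal S}|\widehat r-r|\le C\Delta_n\qquad\text{whenever }\ \Delta_n\le\tfrac12\min_{\mathcal S}g_2. \tag{3.2}$$

To bound $\Delta_n$, let $\widetilde g_l$ be $\widehat g_l$ with each $Y_i^{-l}$ replaced by $\min(Y_i^{-l},p)$, and write

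$$\widehat g_l-g_l=(\widehat g_l-\widetilde g_l)+(E\widetilde g_l-g_l)+(\widetilde g_l-E\widetilde g_l). \tag{3.3}$$

Lemma 3.2 below handles the first two terms. Lemma 3.3 shows that the third is $O_{a.co}(\delta_n)$ at $x$. Hence $\Delta_n=o_{a.co}(1)$, and $\Delta_n=O_{a.co}(h^m+\delta_n)$ under $(A_2')$. Both assertions follow from (3.1) and (3.2). ∎

**Lemma 3.2.** *Under $(A_2)$–$(A_5)$, for $l=1,2$,*

$$\sum_nP(\widehat g_l\not\equiv\widetilde g_l)<\infty\qquad\text{and}\qquad\sup_{\mathcal S}|E\widetilde g_l-g_l|\to0.$$

*Under $(A_2')$ as well, the supremum is $O(h^m+\delta_n)$.*

*Proof.* If $Y^{-l}>p$, then $Y^{-2}\ge Y^{-l}>p$. Markov's inequality and $(A_5)$ therefore give

$$P(\widehat g_l\not\equiv\widetilde g_l)\le nP(Y^{-2}>p)\le Cne^{-p},$$

which is summable. Since $t_+\le e^t$, we also have

$$|E\widehat g_l(x)-E\widetilde g_l(x)|\le \frac Ch\,E(Y^{-2}-p)_+\le\frac{Ce^{-p}}h\le\frac1{nh}\le\delta_n.$$

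Finally,

$$E\widehat g_l(x)-g_l(x)=\int K(z)\big(g_l(x-hz)-g_l(x)\big)\,dz.$$

This tends to $0$ uniformly on $\mathcal S$, by continuity and compactness. Under $(A_2')$ it is $O(h^m)$ uniformly on $\mathcal S$, by Taylor's formula. ∎

**Lemma 3.3.** *Under $(A_1)$–$(A_4)$, for $l=1,2$ and every $x\in\mathcal S$,*

$$P\big(|\widetilde g_l(x)-E\widetilde g_l(x)|>C\delta_n\big)\le Cn^{-5}.$$

*Proof.* Write $nh\,\widetilde g_l(x)=\sum_{i=1}^n\zeta_i$, where

$$\zeta_i=F(Z_i),\qquad F(u,y)=\min(y^{-l},p)\,K\Big(\frac{x-u}h\Big).$$

The function $y\mapsto\min(y^{-l},p)$ is $2p^2$-Lipschitz. Hence $|F|\le Cp$ and $\operatorname{Lip}F\le C(p^2+p/h)\le n$.

Since $f$ is bounded near $\mathcal S$, we have $E\zeta_i^2\le Cp^2h$. Under $(A_6)$ we have the better bounds $E\zeta_i^2\le Ch$ (because $Y^{-2l}\le1+Y^{-4}$) and $E|\zeta_i\zeta_j|\le Cp^2h^2$ for $i\ne j$. In either case, expanding the square shows that every set $B$ of at most $p$ indices satisfies

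$$\operatorname{Var}\Big(\sum_{i\in B}\zeta_i\Big)\le E\Big(\sum_{i\in B}\zeta_i\Big)^2\le C\kappa h|B|.$$

Put $\lambda=\sqrt{\ln n/(\kappa nh)}$ and $G=\lambda(F-E\zeta_1)$. By $(A_3)$, $\lambda p^2\to0$, so $|G|\le1/p$ and $\operatorname{Lip}G\le n$. Apply Lemma 5.1 with $\sigma^2=C\lambda^2\kappa h=C\ln n/n$ and $t=6\ln n$. This gives

$$P\big(\lambda nh\,|\widetilde g_l(x)-E\widetilde g_l(x)|>C\ln n\big)\le4n\big(n^{-6}+3n^3\eta_p\big).$$

The right side is $O(n^{-5})$, because $\eta_p\le Ce^{-a\ln^2n}$. Since $\ln n/(\lambda nh)=\delta_n$, the lemma follows. ∎

### 3.2. Uniform almost complete convergence

**Theorem 3.4.** *Assume $(A_1)$–$(A_5)$ for a compact set $\mathcal S$.*

*(i) We have $\sup_{\mathcal S}|\widehat r-r|=o_{a.co}(1)$.*

*(ii) If moreover $(A_2')$ holds, and either $m\le2$ or $(A_6)$ holds, then*

$$\sup_{\mathcal S}|\widehat r-r|=O(h^m)+O_{a.co}\Big(\sqrt{\frac{\ln n}{nh}}\Big).$$

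*Proof.* Only the last term of (3.3) remains to be bounded uniformly. Both $\widetilde g_l$ and $E\widetilde g_l$ are Lipschitz in $x$, with constant at most $Cp/h^2\le n$. Choose $O(n^2)$ points of $\mathcal S$ such that every point of $\mathcal S$ lies within $n^{-2}$ of one of them. Passing to the nearest chosen point changes $\widetilde g_l-E\widetilde g_l$ by at most $2/n\le\delta_n$. Lemma 3.3 and a union bound give

$$P\Big(\sup_{\mathcal S}|\widetilde g_l-E\widetilde g_l|>C\delta_n\Big)\le Cn^{-3}.$$

Now conclude from Lemma 3.2 and (3.1)–(3.3), as before. ∎

## 4. A counterexample

The positivity in $(A_2)$ cannot be omitted. If $f$ vanishes near $x$, then $\widehat g_1(x)=\widehat g_2(x)=0$ almost surely for large $n$, and the data say nothing about $r(x)$.

The next example concerns $(A_5)$. It plays no part in the proofs above. As in Erdős's converse to the Hsu–Robbins theorem [6], one large observation is enough to destroy complete convergence.

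**Proposition 4.1.** *If only the first alternative of $(H_6)$ is assumed, both parts of Theorems 3.1 and 3.5 of [3] fail, even for independent observations with $g_2>0$ on $\mathcal S$.*

*Proof.* Take independent copies of $(X,Y)$, where $X$ is uniform on $[-1,1]$, $Y$ is independent of $X$, and

$$P(Y^{-2}>t)=t^{-13/6}\qquad(t\ge1).$$

Let $K(z)=(1-|z|)_+$, $h=n^{-1/7}$, $m=1$ and $\mathcal S=\{0\}$. Then $r_1=13/10$, $r_2=13/7$ and $E(Y^{-4}\mid X)=13$, and the marginal and joint densities are constant near the origin. So all the hypotheses of [3] hold, with the first alternative of $(H_6)$, and $r(0)=7/10$.

Let $D_n$ be the event that some $i\le n$ satisfies $|X_i|\le h/2$ and $Y_i^{-2}>8nh$. For each $i$, this has probability $\frac h2(8nh)^{-13/6}=cn^{-2}$, where $c>0$ is a constant. Hence $P(D_n)\sim c/n$. On $D_n$ we have $\widehat g_2(0)\ge4$.

The variable $\widehat g_0=(nh)^{-1}\sum_{i\le n}K(X_i/h)$ has mean $1/2$. Hoeffding's inequality [7] for independent $[0,1]$-valued summands gives $P(\widehat g_0>1)\le e^{-nh^2/2}$, which is summable.

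By the Cauchy–Schwarz inequality, $\widehat r(0)^2\le\widehat g_0/\widehat g_2(0)$. Thus $\widehat r(0)\le1/2$ on $D_n\cap\{\widehat g_0\le1\}$, and

$$\sum_nP\big(|\widehat r(0)-r(0)|\ge1/5\big)=\infty.$$

This contradicts (i). It also contradicts (ii), since the rate there tends to $0$. ∎

**Remark 4.2.** A sufficiently high polynomial moment does suffice. In Theorems 3.1 and 3.4, $(A_5)$ may be replaced by $EY^{-s}<\infty$ for some $s>32(m+2)$, with $m=1$ in part (i).

To see this, take $p=\lceil n^\gamma\rceil$ with $\gamma=1/(8m+16)$. Since $\gamma s/2>2$, Markov's inequality gives $\sum_n nP(Y^{-2}>p)<\infty$ and $E(Y^{-2}-p)_+=o(1/n)$, as Lemma 3.2 requires. Since $p^4\le Cn^{1/6}$, we still have $\delta_n\le Ch^2$, $\lambda p^2\to0$, $\operatorname{Lip}F\le n$ and $Cp/h^2\le n$, and $\eta_p$ still decays faster than any power of $n$. Under $(A_6)$, (3.1) follows from

$$\frac{p^3\ln n}{n}\le Cn^{-2m/(2m+1)}\le C\Big(h^{2m}+\frac1{nh}\Big).$$

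The rest of the proof is unchanged. We do not claim that this value of $s$ is optimal.

## 5. Appendix

**Lemma 5.1.** *Let $(Z_i)$ satisfy (2.1), and let $n,p\ge1$ be integers. Let $G$ be an $L$-Lipschitz function with $|G|\le1/p$, and put $\xi_i=G(Z_i)$. Suppose that $E\xi_i=0$ and that $E(\sum_{i\in B}\xi_i)^2\le\sigma^2|B|$ for every set $B$ of at most $p$ consecutive indices. Then, for every $t>0$,*

$$P\Big(\Big|\sum_{i=1}^n\xi_i\Big|>2t+n\sigma^2\Big)\le4n\big(e^{-t}+3n^2L\eta_p\big).$$

*Proof.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $p$, the last possibly shorter. Let $U_1,\dots,U_N$ be the sums of the $\xi_i$ over the odd-numbered blocks, and put $V_k=U_k-EU_k^2$. Since $|U_k|\le1$, $EU_k=0$, and $e^z\le1+z+z^2$ for $|z|\le1$, we have

$$Ee^{V_k}\le e^{-EU_k^2}\,(1+EU_k^2)\le1.$$

As a function of the observations in its block, $e^{V_k}$ is bounded by $e$ and is $eL$-Lipschitz.

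Define

$$M_0=e^{-t},\qquad M_k=\min\{1,\;M_{k-1}e^{V_k}\}.$$

Then $\ln M_k=\min\{0,\ \ln M_{k-1}+V_k\}$. The blocks are disjoint and we use the $\ell^1$ norm, so by induction $\ln M_k$ is an $L$-Lipschitz function of the observations in the first $k$ odd blocks. The same is true of $M_k\in(0,1]$, because $\exp$ is $1$-Lipschitz on $(-\infty,0]$.

Successive odd blocks are more than $p$ apart. So (2.1), with $u+v\le n$, gives

$$EM_k\le E\big(M_{k-1}e^{V_k}\big)\le EM_{k-1}\,Ee^{V_k}+enL\eta_p\le EM_{k-1}+3nL\eta_p.$$

Hence $EM_k\le e^{-t}+3n^2L\eta_p$ for all $k\le N$.

If no $M_k$ equals $1$, then $\exp(-t+\sum_kV_k)=M_N<1$. Therefore

$$P\Big(\sum_kU_k\ge t+\sum_kEU_k^2\Big)\le\sum_{k=1}^NP(M_k=1)\le\sum_{k=1}^NEM_k\le n\big(e^{-t}+3n^2L\eta_p\big).$$

The same bound holds for the even-numbered blocks, and with $-G$ in place of $G$. The second moments of all the block sums add up to at most $n\sigma^2$. Adding the four bounds proves the lemma. ∎
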